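# Reachability in Parametric Markov Chains Is ETR-Complete on Lines, and at Treewidth Two with Two States per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parametric Markov chain (pMC), several states may toss the same coin of unknown bias. Winkler, Junges, Pérez and Katoen proved that it is ETR-complete to decide whether some choice of biases reaches a target with probability at least 1/2. This paper shows that the problem remains ETR-complete for acyclic simple pMCs in each of three classes:

- lines, where each toss either advances the run or ends it with a fixed success probability, with at most three states per parameter;
- chains of treewidth two (not counting target and sink), with at most two states per parameter;
- chains with at most four parametric tosses per run and at most two states per parameter.

Each result holds for all four comparison operators, with or without graph preservation. With one state per parameter the problem is in P. The classification by treewidth and states per parameter is therefore complete, except for trees with two states per parameter.

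## 1 Introduction

Markov chains with unknown probabilities come in two basic forms. In an interval Markov chain, the probabilities of each state are chosen independently, and reachability is solved by linear programming [13]. In a parametric Markov chain (pMC), states may share a parameter. The synthesis problem asks for parameter values under which the probability of reaching a target meets a threshold.

Winkler, Junges, Pérez and Katoen [1, 2] showed that synthesis is complete for the existential theory of the reals (ETR) for non-strict thresholds, and NP-hard for strict ones. Their ETR reduction expands a polynomial into many parallel branches, and a parameter reappears on every branch that needs it. This leaves room for easier cases: chains with little sharing, or chains without parallel branches.

This paper shows that these cases are just as hard. Theorem 3 and Table 1 give the results. Two states per parameter suffice for ETR-completeness, even at treewidth two. With three states per parameter, the chain can be a single line of tosses. In particular, the absent-minded driver problem [10] with several kinds of junctions is ETR-complete when each kind occurs at most three times.

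The main obstacle is copying. A constraint such as $(x-y)^2=0$ already spends two states on $x$. We instead enforce all copies at once by one instance of the inequality of arithmetic and geometric means (AM–GM). We then show how to use these copies with no error at the optimum.

**Related work.** The translation from polynomials to pMCs in [1] is due to Chonev [3]. Gimbert, Paul and Srivathsan [9] proved ETR-completeness for the closely related one-player games with imperfect recall. Suilen and Pérez [8], building on work of Engelen et al., proved coETR-completeness of policy evaluation in non-rectangular robust MDPs.

A single strict polynomial inequality is ETR-hard on a bounded domain by a result of Ouaknine and Worrell (see [6, entry A3] and also [7, Lemma 2.8]). Combined with Chonev's translation, this settles strict thresholds for *unrestricted* pMCs, which we do not claim as new. The contribution here is hardness under the restrictions above. Del Pia and Khajavirad [14] study treewidth in polynomial optimisation, but for the interaction graph of the variables rather than the state graph.

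We borrow three ideas. Nonnegative polynomials obtained from AM–GM were studied by Reznick [11]. Adding a linear correction to a large penalty is the augmented Lagrangian method [12]. Doubly exponentially small perturbations are used to handle strict inequalities in [7].

## 2 Preliminaries

Rational numbers are written in binary and exponents in unary. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

### 2.1 Parametric Markov chains

A *simple pMC* has finitely many states, an initial state, and a finite set $X$ of parameters. A *constant state* has a rational distribution over successors. For $x\in X$, an *$x$-state* has two successors, taken with probabilities $x$ and $1-x$. Such states are called *parametric*, and $x$ and $1-x$ are *literals*.

The *well-defined* (wd) instantiations are the points of $[0,1]^X$. The *graph-preserving* (gp) ones are the points of $(0,1)^X$.

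Our chains have an absorbing target $\top$ and an absorbing sink $\bot$. A chain is *acyclic* if the loops at these two states are its only cycles. We use three measures.

- The *multiplicity* is the largest number of $x$-states for a single $x$.
- The *depth* is the largest number of parametric states on a path.
- The *treewidth* is that of the undirected transition graph without $\top$ and $\bot$.

A *line* has parametric states $s_1,\dots,s_N$, with $s_1$ initial, and constant *exits* $o_0,\dots,o_N$ that lead only to $\top$ and $\bot$. State $s_k$ moves to $s_{k+1}$ with probability given by a literal $l_k$, and to $o_{k-1}$ otherwise. Here $s_{N+1}=o_N$. Lines have treewidth one.

### 2.2 Existential theory of the reals

ETR is the class of problems that reduce, by polynomial-time many-one reductions, to the truth of existential sentences over the reals. We use two published results.

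**Fact 1** ([4]). *The following problem, ETR-INV, is ETR-complete. Given equations of the forms $t_i=1$, $t_it_j=1$ and $t_i+t_j=t_k$, decide whether they have a common solution in $[\frac12,2]^n$.*

**Fact 2** ([5, Theorem 1], applied to a cube). *Let $f$ be an integer polynomial in $n\ge2$ variables, with degree at most an even number $d$ and coefficients of absolute value at most $H$. If its minimum on $[0,1]^n$ is nonzero, then this minimum has absolute value at least*
$$\bigl(2^{4-n/2}\max(H,6n)\,d^n\bigr)^{-n2^nd^n}.$$

Rescaling and clearing denominators gives the form we need. From a rational polynomial $f$ and a rational box, one can compute in polynomial time a polynomially bounded $N\ge2$ such that $\min f>0$ implies $\min f>2^{-2^N}$.

## 3 Problem landscape

**Decision problems.** Let ${\bowtie}\in\{<,\le,\ge,>\}$ and $*\in\{\mathrm{wd},\mathrm{gp}\}$. As in [1], the problem $\exists\mathrm{Reach}^{\bowtie}_*$ asks whether a simple pMC has an instantiation of type $*$ with $\Pr(\lozenge\top)\bowtie\frac12$. All eight problems are in ETR [1].

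**Theorem 3.** *All eight problems $\exists\mathrm{Reach}^{\bowtie}_*$ are ETR-complete on each of the following classes of acyclic simple pMCs:*

*(a) lines of multiplicity at most three;*

*(b) pMCs of multiplicity at most two and treewidth at most two;*

*(c) pMCs of multiplicity at most two and depth at most four.*

The multiplicity in (b) and (c) is optimal unless $\mathrm P=\mathrm{ETR}$. This follows from a variant of the known result for interval chains, proved in Appendix A.1.

**Proposition 4.** *For simple pMCs of multiplicity one, all eight problems are in P.*

| Class | Multiplicity 1 | Multiplicity 2 | Multiplicity 3 or more |
|---|---|---|---|
| Lines, or treewidth 1 | in P | left open | ETR-complete (a) |
| Treewidth $\le k$, for $k\ge2$ | in P | ETR-complete (b) | ETR-complete |
| Depth $\le d$, for $d\ge4$ | in P | ETR-complete (c) | ETR-complete |

*Table 1. Each entry applies to all eight problems.*

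**Treating all comparisons at once.** The *bias* of a state is $2p-1$, where $p$ is its probability of reaching $\top$. We allow a variable to range over a rational interval, in which case it stands for an increasing affine image of a parameter. A pMC *realises* a polynomial $F$ if the bias of its initial state is $\kappa F$ for a constant $\kappa>0$.

Say that $F$ *decides* an ETR-INV instance if $\min F<0$ when the instance is solvable, and $\min F>0$ when it is not. By continuity, a negative value on a box gives a negative value in its interior. An acyclic pMC realising such an $F$ therefore gives a reduction to all four problems with ${\bowtie}\in\{<,\le\}$. Exchanging $\top$ and $\bot$ gives the other four. To prove Theorem 3, it thus suffices to realise a deciding polynomial in each class, in polynomial time.

## 4 The expressiveness of restricted pMCs

**From polynomials to chains.** A *prefix combination* of a word $l_1\cdots l_N$ of literals is a polynomial $\sum_{k=0}^N a_k\,l_1\cdots l_k$ with rational $a_k$. Variables with range $[0,B]$ may also be used as letters, since their scale factors can be absorbed into the $a_k$.

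**Lemma 5.** *Every prefix combination of $l_1\cdots l_N$ is realised by a line with these literals, computable in polynomial time.*

*Proof.* Give exit $o_k$ the bias $\kappa(a_0+\dots+a_k)$, where $\kappa=1/(1+\sum_j|a_j|)$. The run leaves through an exit of index at least $k$ with probability $l_1\cdots l_k$. ∎

A *program* is a rooted directed acyclic graph with two kinds of nodes.

- A *sum node* computes $c+\sum_i\gamma_iv_i$ from the values $v_i$ of its children, if any. The constants are rational, the $\gamma_i$ are positive, and $c$ may have either sign.
- An *$x$-node* computes $xv_1+(1-x)v_0$.

Multiplication by $x$ is an $x$-node whose second child is a private constant $0$.

**Lemma 6.** *The polynomial computed by a program is realised by an acyclic simple pMC, computable in polynomial time. Without $\top$ and $\bot$, its graph is a subdivision of the program. Its $x$-states correspond to the $x$-nodes.*

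The proof is in Appendix A.2. The next lemma lets us pass from "has a zero" to "has a negative value".

**Lemma 7.** *For $N\ge1$ there is a prefix combination $\Psi_N$ of the word $x_N(1-x_N)\cdots x_1(1-x_1)$, with coefficients of constant size, such that $-2^{-2^N}<\min\Psi_N<0$.*

*Proof.* Put $\Psi_0=-1$ and
$$\Psi_k=x_k\bigl(1+(1-x_k)(\Psi_{k-1}-1)\bigr)=x_k^2+x_k(1-x_k)\Psi_{k-1}.$$
If $\min\Psi_{k-1}=-\delta<0$, then
$$\min\Psi_k=\min_{x\in[0,1]}\bigl((1+\delta)x^2-\delta x\bigr)=-\frac{\delta^2}{4(1+\delta)}.$$
Thus $\min\Psi_1=-1/8$, and the claim follows by induction. ∎

**Copying values.** Let $t$ range over $[\frac12,2]^n$. We represent each $t_i$ by many variables, each of which is used only a few times.

**Definition 8** (Copier). A *copier* has variables with range $[0,2]$. Each variable $z$ belongs to some $t_i$ and has an *intended value* $z^*(t)\in\{t_i,1/t_i\}$. It also has monomials $M_0=1,M_1,\dots,M_r,M$ in these variables, and positive integer weights $\omega_0,\dots,\omega_r$ with sum $\Omega$. We require:

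1. $\prod_kM_k^{\omega_k}=M^\Omega$ identically.
2. Every $M_k$ equals $1$ at the intended values.
3. Join two variables if their product is a quotient of two of $M_0,\dots,M_r,M$. Then for each $i$, the variables belonging to $t_i$ form a connected graph with at least one edge.

The *defect* of the copier is $D=\sum_k\omega_kM_k-\Omega M$.

For example, take $z^*=t_1$, $\bar z^*=1/t_1$, $M_1=(z\bar z)^2$ and $M=z\bar z$, with unit weights. Then $D=(z\bar z-1)^2$.

**Lemma 9.** *A copier with $\nu$ variables has the following properties.*

*(i) $D\ge0$.*

*(ii) If $D\le\frac14$ at a point, then all variables are positive there and $|\log M_k|\le4\sqrt D$. Moreover, some $t\in[\frac12,2]^n$ satisfies $|\log(z/z^*(t))|\le8\nu\sqrt D$ for every variable $z$.*

*(iii) If a linear form in the logarithms of the variables vanishes at all intended values, then it is a linear combination of the forms $\log M_k$.*

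*Proof.* List each $M_k$ exactly $\omega_k$ times. For a fixed $k\ge1$, replace one entry $M_0$ and one entry $M_k$ by $\sqrt{M_k}$ each. The product is unchanged, and the sum drops by $(\sqrt{M_k}-1)^2$. Hence AM–GM gives
$$D\ge(\sqrt{M_k}-1)^2,$$
which proves (i).

Suppose $D\le\frac14$. Since $|\log y|\le2|y-1|$ for $y\ge\frac12$, we get $|\log M_k|\le4\sqrt D$. The same bound holds for the weighted average $\log M$. By condition 3, all variables are positive, and $|\log(zz')|\le8\sqrt D$ for every edge $zz'$.

By condition 2, the ends of an edge have reciprocal intended values. For each $i$, choose an edge $zz'$ with $z^*=t_i$, and set $t_i=\max(z,\frac12)$. Since $z'\le2$, we have $|\log(z/t_i)|\le8\sqrt D$. Propagating along at most $\nu-1$ edges proves (ii).

If all forms $\log M_k$ vanish at a vector, then $\log z=-\log z'$ on every edge. So the vector lies in the span of the logarithms of the intended values. The form in (iii) therefore vanishes on the common kernel of the $\log M_k$, which proves (iii). ∎

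**Using the copies.** Let $w\in[0,4]^p$ be auxiliary variables. A *test* is a function $\mu(t)\ell(w)$ with values in $[0,20]$, where $\mu$ is a monomial in the $t_i^{\pm1}$ and $\ell$ is affine with rational coefficients. A pair $(t,w)$ *passes* the test if the value is $1$.

Fix tests $\sigma_k=\mu_k\ell_k$ for $k=1,\dots,m$. A *penalty* is a rational polynomial $E(\sigma)=\sum_ja_j\sigma^{\alpha_j}$, given as a list of terms, together with a rational $c>0$ such that
$$E(\mathbf1)=0,\qquad E(\sigma)\ge c\|\sigma-\mathbf1\|^2\quad\text{on }[0,20]^m.$$
We use multi-index notation, so that $\sigma^\alpha=\mu^\alpha(t)\,\ell^\alpha(w)$.

The following lemma is the main tool. It replaces each $\mu^{\alpha_j}(t)$ by a product of copies, even though the copies can deviate from their intended values.

**Lemma 10.** *Suppose we are given a copier, tests and a penalty, and for each $j$ a monomial $\Pi_j(z)$ with intended value $\mu^{\alpha_j}(t)$. One can compute in polynomial time a rational linear combination $D'$ of $M_0,\dots,M_r,M$ such that*
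$$F(z,w)=D'(z)+\sum_ja_j\,\Pi_j(z)\,\ell^{\alpha_j}(w)$$
*has the following properties.*

*(i) $F\ge0$.*

*(ii) If $(t,w)$ passes all tests, then $F(z^*(t),w)=0$.*

*(iii) If no pair passes all tests, then $\min F>0$.*

*Proof.* The point $\mathbf1$ is an interior minimum of $E$, so $\sum_ja_j\alpha_j=\nabla E(\mathbf1)=0$. Hence $\sum_ja_j\log\Pi_j$ vanishes at all intended values. By Lemma 9(iii), Gaussian elimination finds rationals $\lambda_k$ with
$$\sum_ja_j\log\Pi_j=\sum_k\lambda_k\log M_k.\tag{1}$$
Define
$$G=\sum_ja_j\Pi_j\ell^{\alpha_j}-\sum_k\lambda_k(M_k-1),\qquad F=KD+G,$$
where $K$ is chosen below. This $F$ has the stated form and satisfies (ii).

Consider a point $(z,w)$ with $\delta=\sqrt{D(z)}\le\frac12$, and take $t$ from Lemma 9(ii). Write $\sigma=\sigma(t,w)$ and $\rho_j=\Pi_j(z)/\Pi_j(z^*(t))$. By (1), we have $\sum_ja_j\log\rho_j=\sum_k\lambda_k\log M_k$. This gives the exact identity
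$$
\begin{aligned}
G=E(\sigma)&+\sum_ja_j(\sigma^{\alpha_j}-1)(\rho_j-1)\\
&+\sum_ja_j(\rho_j-1-\log\rho_j)-\sum_k\lambda_k(M_k-1-\log M_k).
\end{aligned}
$$

Let $d\ge1$ bound the degrees of $E$ and of all $\Pi_j$. Then
$$|\sigma^{\alpha_j}-1|\le d\,20^d\|\sigma-\mathbf1\|,\qquad|\log\rho_j|\le8\nu d\delta,\qquad|\log M_k|\le4\delta.$$
For $|y|\le R$ we have $|e^y-1|\le e^R|y|$ and $|e^y-1-y|\le e^Ry^2$. Applying this with $R=4\nu d$, we can compute an integer $C$ with polynomially many bits, independent of the point, such that
$$G\ge c\|\sigma-\mathbf1\|^2-C\delta\|\sigma-\mathbf1\|-C\delta^2\ge\frac c2\|\sigma-\mathbf1\|^2-\Bigl(C+\frac{C^2}{2c}\Bigr)\delta^2.$$
Enlarge $C$ so that it also bounds $|G|$ on the whole box. Set $K=1+4C+C^2/c$.

If $D>\frac14$, then $F>K/4-C>0$. Otherwise $F\ge\delta^2+\frac c2\|\sigma-\mathbf1\|^2$. So $F\ge0$, and every zero of $F$ yields a pair that passes all tests. Compactness gives (iii). ∎

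## 5 The complexity of reachability in restricted pMCs

Fix an ETR-INV instance with $p$ addition equations. For an equation $t_i=1$ or $t_it_j=1$, we use the *plain test* $t_i$ or $t_it_j$. The tests for addition depend on the class.

### 5.1 Lines

This subsection proves Theorem 3(a). We first build a copier on a line. Its *ports* are the variables that remain available for further use.

**Lemma 11.** *For every $q\ge1$, one can construct in time polynomial in $n$ and $q$ a copier whose monomials are prefix products of a single word. For each $i$, it has $q$ ports with intended value $t_i$ and $q$ ports with intended value $1/t_i$. Ports occur twice in the word, and all other variables occur three times. The whole word has intended value $1$.*

*Proof.* Let $Q=q+1+n(2q+2)$, and call $1,\dots,Q$ the *levels*. The word is
$$r_1r_2\cdots r_Q\;r'_Q\cdots r'_2r'_1,$$
where the blocks $r_k$ and $r'_k$ are possibly empty words, specified below.

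Give each $t_i$ its own interval of levels $a,\dots,a+2q+1$ with $a>q+1$. Consider two routes through this interval:
$$a\to a+1\to\dots\to a+q\to a+2q+1,$$
$$a\to a+q+1\to a+q+2\to\dots\to a+2q+1.$$
Each route has $q$ steps of length $1$ and one step of length $q+1$. Each has $q$ interior levels, and no interior level lies on both.

- For each step $k\to l$, create a *link* variable and put it into $r_{l-k}$, $r_k$ and $r'_l$.
- For each interior level $k$, create a port and put it into $r_k$ and $r'_k$.

On the first route, links have intended value $1/t_i$ and ports have intended value $t_i$. On the second route these values are exchanged.

Let $P_j$ be the product of the first $j$ blocks. Take $M=P_Q$, and let the $M_k$ be the other $2Q$ products, including $P_0=1$, each with weight one. We check Definition 8.

For condition 1, we have
$$\prod_{j<Q}\frac{P_Q}{P_j}=\prod_kr_k^{\,k},\qquad\prod_{j>Q}\frac{P_j}{P_Q}=\prod_k(r'_k)^k.$$
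A port at level $k$ has exponent $k$ in both products. The link of a step $k\to l$ has exponents $(l-k)+k$ and $l$. So the two products agree.

For condition 2, we show that every block has intended value $1$. A block at an interior level consists of a port and a link of the same route. A nonempty block at an end level consists of one link from each route. The blocks $r_1$ and $r_{q+1}$ contain, for each $i$, equally many links from the two routes. All other blocks are empty.

For condition 3, each block is a quotient $P_j/P_{j-1}$. The blocks at interior levels connect the links and ports of each route. The block $r_a$ joins the two routes. ∎

*Proof of Theorem 3(a).* For the $b$-th addition equation $t_i+t_j=t_k$, introduce $w_b\in[0,4]$ and the tests
$$\theta_b=w_b\,\frac{t_i}{t_j},\qquad s_b=(1+w_b)\,\frac{t_i}{t_k}.$$
Both take values in $[0,20]$. They are both passed exactly when $w_b=t_j/t_i$ and the equation holds. As $t_j/t_i\le4$, some pair passes all $m$ tests if and only if the instance is solvable.

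*The penalty.* Squaring both tests would use $w_b$ four times. Instead we use
$$
\begin{aligned}
\varphi(\theta,s)&=224-2s-334\,\theta+\theta s^2+111\,\theta^3\\
&=(s-1)^2+(\theta-1)(s^2-1)+111(\theta+2)(\theta-1)^2.
\end{aligned}
$$
On $[0,20]^2$, the middle summand of the second line is at least
$$-21\,|\theta-1|\,|s-1|\ge-\tfrac12(s-1)^2-\tfrac{441}2(\theta-1)^2.$$
Hence $\varphi\ge\frac12(s-1)^2+\frac12(\theta-1)^2$. Put
$$E=\sum_{\sigma\text{ plain}}(\sigma-1)^2+\sum_{b=1}^p(\theta_1\cdots\theta_{b-1})^3\,\varphi(\theta_b,s_b).$$
All summands are nonnegative, and $E(\mathbf1)=0$.

If every $\theta_b\ge\frac12$, then $E\ge\frac12\cdot8^{-p}\|\sigma-\mathbf1\|^2$. Otherwise the first $b$ with $\theta_b<\frac12$ contributes at least $8^{-p}$, while $\|\sigma-\mathbf1\|^2\le400m$. So $E$ is a penalty with $c=8^{-p}/(400m)$.

*The word.* List the terms of the plain tests first. Then, for $b=1,\dots,p$, list the five terms of the $b$-th summand in the order $1,\ s,\ \theta,\ \theta s^2,\ \theta^3$. Their factors $\ell^\alpha(w)$ are $(w_1\cdots w_{b-1})^3$ times
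$$1,\qquad1+w_b,\qquad w_b,\qquad w_b+2w_b^2+w_b^3,\qquad w_b^3.\tag{2}$$

Start with the word of Lemma 11 and process the terms in order. For term $j$, append unused ports until the product of all copier variables read so far has intended value $\mu^{\alpha_j}$. Call this product $\Pi_j$. Then append $w_b$ once if the term is the second of its group of five, and twice if it is the fourth.

The number of ports needed depends only on $E$ and the tests, and it is polynomial. Choose $q$ at least this large.

By (2), each $\Pi_j\ell^{\alpha_j}$ is a combination of at most three consecutive prefix products. So the polynomial $F$ of Lemma 10 is a prefix combination of the extended word. Every variable occurs at most three times in this word. Moreover, $\min F=0$ if the instance is solvable, and $\min F>0$ otherwise.

*The threshold.* Take $N$ from Fact 2 for $F$. Let $\pi\in[0,1]$ be the product of the parameters along the whole word. Append the word of Lemma 7, with fresh parameters. Then $F+\pi\Psi_N$ is a prefix combination of the resulting word.

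If the instance is unsolvable, this polynomial is positive everywhere. If it is solvable, $F$ has a zero at which all variables are positive. There $\pi>0$, so $F+\pi\Psi_N$ takes a negative value. Thus $F+\pi\Psi_N$ decides the instance, and Lemma 5 realises it by a line of multiplicity at most three. ∎

### 5.2 Treewidth two

This subsection proves Theorem 3(b). The copier now branches, so that no variable is needed three times.

**Lemma 12.** *For every $q\ge1$, one can construct in time polynomial in $n$ and $q$ a copier with $q+i$ ports of each intended value $t_i$ and $1/t_i$, and with the following property. Let $Y$ be the product of all ports. Every rational linear combination of the copier's monomials has the form $c_0+YR$, where $R$ is computed by a tree-shaped program of polynomial size. This program uses each port once and each other variable twice.*

*Proof.* Besides the ports, take *hubs* $h_i$ and $\bar h_i$ with intended values $t_i$ and $1/t_i$. For a port $z$, let $h(z)$ be the hub with the reciprocal intended value. Put
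$$P_0=1,\qquad P_1=Y,\qquad P_{i+1}=P_i\,h_i\bar h_i,\qquad M=P_{n+1}.$$
The monomials $M_k$ are $P_0,\dots,P_n$, together with $M\,h(z)\,z$ for every port $z$. The weight of $P_1$ is $q$, and all other weights are one.

Condition 1 of Definition 8 follows from
$$\frac M{P_0}\Bigl(\frac M{P_1}\Bigr)^q\prod_{k=2}^n\frac M{P_k}=Y\prod_i(h_i\bar h_i)^{q+i}=\prod_{z\text{ port}}h(z)\,z.$$
Condition 2 is immediate. Condition 3 holds because all products $h_i\bar h_i$ and $h(z)z$ are edges.

Finally, a linear combination of the monomials equals $c_0+YR$ with
$$R=c_1+h_1\bar h_1\Bigl(c_2+\dots+h_n\bar h_n\Bigl(c_{n+1}+\sum_{h\text{ hub}}h\sum_{z:\,h(z)=h}c_zz\Bigr)\cdots\Bigr).$$
This expression is a tree-shaped program. A coefficient $c_z$ of either sign is a constant child of the $z$-node. ∎

*Proof of Theorem 3(b).* For each addition equation $t_i+t_j=t_k$, introduce a fresh $w\in[0,4]$ and the tests
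$$\theta=(4-w)\,\frac{t_i}{t_j},\qquad s=(5-w)\,\frac{t_i}{t_k}.$$
They take values in $[0,20]$. They are both passed exactly when $w=4-t_j/t_i$ and the equation holds. So again some pair passes all tests if and only if the instance is solvable. Use the penalty $E=\|\sigma-\mathbf1\|^2$, with $c=1$.

*Sharing the two $w$-nodes.* Build a $w$-node computing $B=w$, and a second one computing $A=w(B-10)$. List the four nonconstant terms of this equation consecutively, in the following order:

| Term | Factor $a_j\ell^{\alpha_j}(w)$ | Computed as |
|---|---|---|
| $s^2$ | $(5-w)^2$ | $A+25$ |
| $\theta^2$ | $(4-w)^2$ | $A+2B+16$ |
| $-2\theta$ | $-2(4-w)$ | $2B-8$ |
| $-2s$ | $-2(5-w)$ | $2B-10$ |

The coefficients of $A$ and $B$ are nonnegative, as sum nodes require. For every other term of $E$, the factor $a_j\ell^{\alpha_j}$ is a constant.

*The program.* Take the copier of Lemma 12, with $q$ polynomial and large enough. As in Section 5.1, order its ports so that successive prefix products $\Pi_j$ of $Y$ have the intended values $\mu^{\alpha_j}$. Unused ports go last. Lemma 10 gives
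$$F=c_0+YR+\sum_j\Pi_j\,a_j\ell^{\alpha_j}(w).$$

Compute $F$ by Horner's scheme along the ports. This gives a path, the *spine*, with one multiplication for each port, ending in the tree for $R$. For each term $j$, the spine has a separate sum node after the prefix $\Pi_j$, which adds $a_j\ell^{\alpha_j}(w)$.

Each port occurs once on the spine and once in $R$. Each hub and each $w$ also occurs twice.

*The treewidth.* Attaching trees and subdividing edges preserve treewidth at most two. So it suffices to consider the spine together with the adjacent nodes $A$ and $B$ of each addition equation.

Different equations attach to disjoint stretches $v_1,\dots,v_g$ of the spine. In such a stretch, let $v_f$ be the sum node for $\theta^2$. The spine neighbours of $A$ lie among $v_1,\dots,v_f$, and those of $B$ lie among $v_f,\dots,v_g$. Use the following bags, in this order:
$$\{A,v_i,v_{i+1}\}\ \ (i<f),\qquad\{A,B,v_f\},\qquad\{B,v_i,v_{i+1}\}\ \ (f\le i<g).$$
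Together with one bag for each remaining spine edge, they form a tree decomposition of width two.

*The threshold.* By Lemma 10, Fact 2 and Lemma 7, the polynomial $F+\Psi_N$ decides the instance, where $\Psi_N$ has fresh parameters. The recursion for $\Psi_N$ is a tree-shaped program of multiplicity two. Attach it at the root and apply Lemma 6. ∎

### 5.3 Depth four

This subsection proves Theorem 3(c). Long products are no longer available, so we use a different construction.

Call a function on $[\frac12,2]^n$ *almost cubic* if it has the form $f(x)+\sum_i\gamma_i/x_i$, where $f$ is a rational polynomial of degree at most three and the $\gamma_i\ge0$ are rational. The key example is
$$\frac{(xy-1)^2}{x}=xy^2-2y+\frac1x.$$

**Lemma 13.** *For every almost cubic $g$, one can construct in polynomial time a program of multiplicity at most two and depth at most four that computes a polynomial $F(x,w)$ with $\min_wF(x,w)=g(x)$. Here each $w_j$ ranges over $[-2,2]$.*

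**Lemma 14.** *For $N\ge2$, one can construct in time polynomial in $N$ an almost cubic function $\psi_N$ with $-2^{-2^N}<\min\psi_N<0$.*

The proofs are in Appendices A.3 and A.4.

*Proof of Theorem 3(c).* Let $\Phi$ be the sum of one term for each equation, namely $(t_i-1)^2$, $(t_it_j-1)^2/t_i$ or $(t_i+t_j-t_k)^2$. Then $\Phi$ is almost cubic, is nonnegative, and vanishes exactly on the solutions.

Moreover, $\Phi$ is at least half the polynomial obtained by dropping the denominators. By Fact 2, we can therefore compute $N$ such that $\min\Phi>2^{-2^N}$ if the instance is unsolvable.

Apply Lemma 13 to $\Phi+\psi_N$, where the two summands have disjoint variables. The resulting polynomial decides the instance, and Lemma 6 realises it. ∎

## 6 Consequences for decision processes

**Parametric MDPs.** The problems $\exists\exists\mathrm{Reach}^{\bowtie}_*$ and $\exists\forall\mathrm{Reach}^{\bowtie}_*$ ask for an instantiation under which some scheduler, respectively every scheduler, meets the threshold. They are in ETR [1], and a pMC is a parametric MDP with one scheduler. Theorem 3 therefore gives the following.

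**Corollary 15.** *All these problems are ETR-complete on every class of simple parametric MDPs that contains one of the three classes of Theorem 3.*

**The absent-minded driver.** A driver passes a given sequence of junctions, each of a given kind. Each exit, and the end of the road, has a given rational payoff. The driver recognises only the kind of a junction, and chooses one probability of continuing for each kind.

**Corollary 16.** *Deciding whether the driver can obtain a nonnegative expected payoff is ETR-complete, even if each kind occurs at most three times.*

*Proof.* Membership is immediate. For hardness, take the polynomial $F$ of Section 5.1, before $\pi\Psi_N$ is added. Its word contains no literal of the form $1-x$. By the proof of Lemma 5, a positive multiple of $-F$ is thus the expected payoff of a driver. It takes a nonnegative value if and only if the ETR-INV instance is solvable. ∎

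## 7 Conclusions

Parameter synthesis for simple pMCs passes from P to ETR-complete as soon as pairs of states may share a parameter. This happens already at treewidth two, and also at depth four. With three states per parameter it happens on a line.

The three parts of Theorem 3 are separate statements, and we do not claim that their restrictions can be combined. Depth below four is not treated here. In the classification by treewidth and multiplicity, the remaining case is multiplicity two on trees, including lines.

## A Remaining proofs

### A.1 Proof of Proposition 4

Replace each parametric state by a choice between its two successors. The well-defined instantiations are then exactly the randomised memoryless schedulers of an MDP. The minimal and maximal reachability probabilities of an MDP are attained and computable in polynomial time. This settles the wd problems.

For the gp problems, make the targets absorbing, and let $Z$ be the set of states with no path to a target. Under every graph-preserving instantiation, the probabilities of reaching a target and of reaching $Z$ sum to one. So it suffices to treat $>$ and $\ge$.

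The reachability probability $f$ is lower semicontinuous on $[0,1]^X$ [1]. Its supremum on $(0,1)^X$ therefore equals its maximum $v$ on $[0,1]^X$. This decides $>$, and it decides $\ge$ unless $v=\frac12$.

By Cramer's rule, on the open cube $f$ is a quotient of affine functions in each single parameter, since that parameter occurs in only one row. So $f$ is constant or strictly monotone on each axis-parallel segment. If $f$ attains $v$ in the open cube, changing one coordinate at a time shows that $f$ is constant there. For $v=\frac12$, it thus suffices to evaluate $f$ at $(\frac12,\dots,\frac12)$. ∎

### A.2 Proof of Lemma 6

Working bottom-up, we give each node with value $v$ a state of bias $\kappa_vv$, where $\kappa_v\le1$ is a power of two.

For a sum node $v=c+\sum_i\gamma_iv_i$, take the largest such $\kappa_v$ with
$$\kappa_v\Bigl(|c|+\sum_i\gamma_i/\kappa_{v_i}\Bigr)\le1.$$
Move to the state of $v_i$ with probability $\kappa_v\gamma_i/\kappa_{v_i}$. The remaining mass $u$ is at least $\kappa_v|c|$. Send $(u+\kappa_vc)/2$ to $\top$ and $(u-\kappa_vc)/2$ to $\bot$.

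For an $x$-node, put $\kappa_v=\min(\kappa_{v_0},\kappa_{v_1})$. Subdivide its two edges by constant states of biases $\kappa_vv_1$ and $\kappa_vv_0$, built as above. An $x$-state leading to these two states has the required bias.

At each node, $\log(1/\kappa_v)$ exceeds its maximum over the children by at most a polynomial in the input size. Hence all numbers have polynomially many bits. ∎

### A.3 Proof of Lemma 13

*A normal form.* Write each cubic monomial as $x_ix_jx_k=x_i(\lambda_+^2-\lambda_-^2)$, where $\lambda_\pm=(x_j\pm x_k)/2\in[-2,2]$. For $x\in[\frac12,2]$ and $\lambda\in[-2,2]$, we have
$$\pm x\lambda^2=2\lambda^2+\min_{w\in[-2,2]}(2\mp x)\,w\,(w-2\lambda),$$
$$\frac1x=2+\min_{w\in[-2,2]}(2x-1)\,w\,(xw-2).$$
The minima are attained at $w=\lambda$ and $w=1/x$, respectively.

The function $g$ is a quadratic polynomial plus a nonnegative combination of such left-hand sides. Using a fresh $w_j$ for each of them gives $g=\min_wF$, where
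$$F=f(x)+\sum_ja_j(x)\,w_j\,\bigl(b_j(x)w_j+c_j(x)\bigr).$$
Here $f$ is quadratic and $a_j,b_j,c_j$ are affine. Each $a_j$ is nonnegative and depends on a single $x_i$. This form is preserved when each variable is replaced by an affine image of a parameter. So assume that all variables range over $[0,1]$.

*Four layers.* Call a polynomial *available* if it is a constant plus a nonnegative combination of the nodes built so far. An available polynomial is computed by one sum node.

1. For each $i$, build an $x_i$-node computing $x_i$. Every affine function $b(x)$ is now a difference $b^+-b^-$ of available affine functions.

2. For each $j$, build a $w_j$-node computing
$$B_j=w_jb_j^++(1-w_j)b_j^-=b_jw_j+b_j^-.$$

3. Put $d_j=c_j-b_j^-$, and build a second $w_j$-node computing
$$C_j=w_j(B_j+d_j^+)+(1-w_j)d_j^-=w_j(b_jw_j+c_j)+d_j^-.$$

4. Now $F=\tilde f+\sum_ja_jC_j$, where $\tilde f=f-\sum_ja_jd_j^-$ is quadratic. Each $a_j$ is a nonnegative combination of some $x_i$ and $1-x_i$. Each nonconstant term of $\tilde f$ is a positive multiple of one of
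$$x_i\cdot(\pm1),\qquad x_i\cdot x_k,\qquad-x_ix_k=(1-x_i)\cdot x_k+x_k\cdot(-1).$$
Hence $F$ is a constant plus $\sum_i\bigl(x_iu_i+(1-x_i)v_i\bigr)$, where all $u_i$ and $v_i$ are available from layers 1–3. A second $x_i$-node for each $i$, followed by a sum node at the root, computes $F$.

Every parameter labels at most two nodes, and a path meets at most one parametric node of each layer. ∎

### A.4 Proof of Lemma 14

Let $\eta(y)=(y+1/y)/2$. Define $y_0^*=2$ and $y^*_{k+1}=\eta(y_k^*)$, so that all $y_k^*$ lie in $(1,2]$. The numbers $\varepsilon_k=y_k^*-1$ satisfy $\varepsilon_{k+1}=\varepsilon_k^2/(2y_k^*)$. Hence $0<\varepsilon_N\le2\cdot2^{-2^N}$.

For variables $y_0,\dots,y_N$ and $z_0,\dots,z_{N-1}$ in $[\frac12,2]$, put
$$\Delta=(y_0-2)^2+\sum_{k<N}\Bigl(\frac{(y_kz_k-1)^2}{y_k}+(2y_{k+1}-y_k-z_k)^2\Bigr),$$
$$\psi_N=2\cdot9^N\Delta-(y_N-1)^2.$$
This function is almost cubic. At $y_k=y_k^*$ and $z_k=1/y_k^*$, its value is $-\varepsilon_N^2<0$.

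At an arbitrary point, we have
$$|y_0-2|\le\sqrt\Delta,\qquad|z_k-1/y_k|\le\sqrt{2\Delta},\qquad|2y_{k+1}-y_k-z_k|\le\sqrt\Delta.$$
So $|y_{k+1}-\eta(y_k)|\le\frac32\sqrt\Delta$. Since $|\eta'|\le\frac32$ on $[\frac12,2]$, induction gives $|y_k-y_k^*|\le3^k\sqrt\Delta$.

Therefore $(y_N-1)^2\le2\cdot9^N\Delta+2\varepsilon_N^2$. For $N\ge2$, this yields
$$\psi_N\ge-2\varepsilon_N^2\ge-8\cdot2^{-2^{N+1}}>-2^{-2^N}.\qquad∎$$
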